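\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exap}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Ds}{D_C^{\mathrm{soft}}}
\newcommand{\Dh}{D_C^{\mathrm{hard}}}

\begin{document}

\title{Nested-Lattice Wyner-Ziv Coding and the Logarithmic Derivative of the Theta Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wyner-Ziv coding with nested lattices, the distortion at high resolution is the sum of a quantization term and a term $D_C$ caused by wrong decisions in the coarse lattice. For Gaussian correlation noise of variance $\sigma^2$, Ling, Gao and Belfiore proved $D_C\le-\Theta'(\tau)/(2\pi n)$, where $\Theta$ is the theta series of the $n$-dimensional coarse lattice and $\tau=1/(8\pi\sigma^2)$. This paper replaces the derivative by the logarithmic derivative. For every lattice and every $\sigma$, the bound can be divided by $\Theta(\tau)$ if the decoder makes the best hard decision, and by $2\Theta(\tau)$ if it uses the conditional mean. The gain can be exponential in $n$, and neither the two constants nor the argument $\tau$ can be improved. For the conditional mean, the same expression at $3\tau$ is a lower bound. For the original nearest-neighbor decoder, the bound can always be divided by $\Theta(4\tau)$. That decoder also obeys a logarithmic-derivative bound at $(1-\delta)\tau$, with a constant of order $1/\delta$, whereas at $\tau$ itself no universal constant suffices.
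\end{abstract}

\begin{IEEEkeywords}
Distributed source coding, Fisher information, nested lattices, theta series, Wyner-Ziv coding.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{receiver} often holds data that are correlated with the data it is waiting for, as when neighboring sensors report to one node. Wyner and Ziv \cite{wyner76} determined how much rate such side information saves in lossy compression when the encoder cannot see it. In the quadratic Gaussian case, their limit is approached by nested lattices of growing dimension \cite{zamir02,ordentlich16}: a fine lattice quantizes the source, and only the coset of the result modulo a coarse lattice is sent.

A designer needs to know how a \emph{given} pair of lattices performs. Liu et al.\ \cite{liu06} split the distortion at high resolution into a source-coding component, which is the second moment of the fine lattice, and a channel-coding component $D_C$. The latter is a sum of Gaussian integrals over Voronoi cells of the coarse lattice. Ling, Gao and Belfiore \cite[Theorem 2]{ling11} bounded it through the theta series $\Theta$ of that lattice:
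\begin{equation}\label{eq:old}
D_C\le-\frac{1}{2\pi n}\Theta'(\tau),\qquad \tau=\frac{1}{8\pi\sigma^2},
\end{equation}
where $\sigma^2$ is the variance of the correlation noise. They left the improvement of this bound as an open problem. Being a union bound, (\ref{eq:old}) overcounts when many error events overlap. For instance, taking the direct sum of $k$ copies of a lattice leaves $D_C$ unchanged but multiplies the bound by $\Theta(\tau)^{k-1}$.

Other work addresses different aspects of the problem. Poltyrev's truncation of the noise to a ball \cite{poltyrev94} repairs the union bound for random lattices, and Kochman and Zamir \cite{kochman09} bound the distortion after a decoding failure using the covering radius. Finite-blocklength results such as \cite{watanabe15,zhou26} concern random or optimal codes rather than a given lattice. Three results are closer to ours. An inequality of Regev and Stephens-Davidowitz \cite{regev17} gives a \emph{lower} bound on $D_C$ in terms of $\Theta'/\Theta$. The Bhattacharyya bound on the entropy of a mixture (see \cite{kolchinsky17}) controls an \emph{integral} of the minimum mean-square error over noise levels. Garban and Sep\'ulveda \cite{garban20} treat the same estimation problem for the planar Gaussian free field, with upper bounds at sufficiently low noise. We know of no earlier upper bound by $\Theta'/\Theta$ for all lattices and all noise levels.

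In this paper, the role of $\Theta'$ is taken over by the function
\begin{equation}\label{eq:L}
L(t)=-\frac{1}{4\pi n}\frac{\Theta'(t)}{\Theta(t)},
\end{equation}
in terms of which (\ref{eq:old}) reads $D_C\le2\Theta(\tau)L(\tau)$. We make two contributions. The first keeps the encoder and optimizes the decision in the coarse lattice. Let $\Dh$ and $\Ds$ be the channel-coding components of the best lattice-valued decision and of the conditional mean. For every lattice and every $\sigma>0$ we prove
\[
\Dh\le2L(\tau),\qquad L(3\tau)\le\Ds\le L(\tau).
\]
Thus the factor $\Theta(\tau)$ disappears. The constants and the argument in both upper bounds are the best possible.

The second contribution concerns the nearest-neighbor decoder of \cite{liu06,ling11}. For the very quantity in (\ref{eq:old}) we prove
\[
D_C\le-\frac{1}{2\pi n}\frac{\Theta'(\tau)}{\Theta(4\tau)},\qquad
D_C\le\frac{16}{\delta}L\big((1-\delta)\tau\big)\quad(0<\delta<1).
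\]
The first bound is strictly smaller than (\ref{eq:old}) for every lattice. With dithering, both have versions that need no high-resolution assumption. We also construct lattices for which $D_C/L(\tau)$ is arbitrarily large, so the change of decoder in the first contribution is necessary.

The new bounds use only the theta series and its derivative. Unlike (\ref{eq:old}), the value $L(\tau)$ is unchanged by taking direct sums of copies of a lattice, and it never exceeds $\sigma^2$, the distortion obtained from the side information alone.

\section{Preliminaries}

The source is $\mathbf X=\mathbf Y+\bZ\in\R^n$. The side information $\mathbf Y$ has an arbitrary distribution, and $\bZ\sim N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf Y$. Distortion is mean-square error per dimension. Logarithms are natural unless a base is shown, and $\tau$ always denotes $1/(8\pi\sigma^2)$.

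\subsection{Lattices and Theta Series}

Let $\Lambda\subset\R^n$ be a full-rank lattice with dual $\Lambda^*$. Its nearest-neighbor quantizer is $Q_\Lambda$, with ties broken so that $Q_\Lambda(\bw+\bl)=Q_\Lambda(\bw)+\bl$ for $\bl\in\Lambda$. The Voronoi cell $\cV=Q_\Lambda^{-1}(\mathbf 0)$ has volume $V$. Unmarked sums over $\bk$ or $\bl$ run over $\Lambda$. For $t>0$, the theta series and the discrete Gaussian distribution are
\[
\Theta(t)=\sum_{\bl}e^{-\pi t\|\bl\|^2},\qquad
p_t(\bl)=\frac{e^{-\pi t\|\bl\|^2}}{\Theta(t)}.
\]
The function (\ref{eq:L}) is therefore a normalized second moment:
\begin{equation}\label{eq:Lmoment}
L(t)=\frac1{4n}\sum_{\bl}p_t(\bl)\|\bl\|^2.
\end{equation}
It is decreasing, because $\log\Theta$ is convex. Taking the logarithmic derivative of Jacobi's formula $\Theta_\Lambda(t)=V^{-1}t^{-n/2}\Theta_{\Lambda^*}(1/t)$ \cite{conway98} gives
\begin{equation}\label{eq:dual}
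tL_\Lambda(t)+t^{-1}L_{\Lambda^*}(1/t)=\frac1{8\pi}.
\end{equation}
In particular, $L(\tau)\le\sigma^2$.

\subsection{Encoding and Decoding Scheme}

Let $\Lambda_C\subset\Lambda_F$ be the coarse and fine lattices, with cell volumes $V_C$ and $V_F$. The rate is $\frac1n\log_2(V_C/V_F)$. From now on $\Lambda=\Lambda_C$. A \emph{decoding rule} is a measurable map $T:\R^n\to\R^n$ such that
\[
T(\bw+\bl)=T(\bw)+\bl\qquad(\bl\in\Lambda).
\]
The rule is \emph{hard} if its values lie in $\Lambda$. Both terminals know a dither $\bu$, which is uniform on the fine Voronoi cell $\cV_F$ and independent of $(\mathbf Y,\bZ)$.
\begin{itemize}
\item The encoder forms $\mathbf x_Q=Q_{\Lambda_F}(\mathbf x+\bu)$ and sends the index of $\mathbf s=\mathbf x_Q-Q_\Lambda(\mathbf x_Q)$.
\item The decoder outputs $\widehat{\mathbf x}=\mathbf s+T(\mathbf y+\bu-\mathbf s)-\bu$.
\end{itemize}
Apart from the dither, the choice $T=Q_\Lambda$ is the scheme of \cite{liu06,ling11}. The quantization error $\bE=\mathbf X_Q-\mathbf X-\bu$ is uniform on $\cV_F$ and independent of $(\mathbf Y,\bZ)$ \cite{zamir96}. Substitution gives
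\begin{equation}\label{eq:error}
\widehat{\mathbf X}-\mathbf X=\bE+T(-\bZ-\bE).
\end{equation}
The source-coding and channel-coding components are
\[
D_S=\frac1n\E\|\bE\|^2,\qquad D_C(T)=\frac1n\E\|T(\bZ)\|^2.
\]
Suppose that $T(\bw)-\bw$ is bounded, as it is for $Q_\Lambda$ and for the optimal rules found below. By (\ref{eq:error}) and dominated convergence of the density of $\bZ+\bE$, the distortion then tends to $D_C(T)$ when $\Lambda$ is fixed and the covering radius of $\Lambda_F$ tends to zero. We write
\[
D_C=D_C(Q_\Lambda),\qquad \Dh=\inf_{T\text{ hard}}D_C(T),\qquad \Ds=\inf_TD_C(T),
\]
so that $\Ds\le\Dh\le D_C$.

\subsection{Periodic Gaussians and Fisher Information}

Let $f_v$ be the density of $N(\mathbf 0,v\mathbf I)$. Its periodization, and the expansion given by Poisson summation, are
\begin{equation}\label{eq:poisson}
F_v(\bw)=\sum_{\bl}f_v(\bw+\bl)
=\frac1V\sum_{\bk\in\Lambda^*}e^{-2\pi^2v\|\bk\|^2}\cos\big(2\pi\langle\bk,\bw\rangle\big).
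\end{equation}
We abbreviate $f=f_{\sigma^2}$ and $F=F_{\sigma^2}$. On $\cV$, the function $F$ is the density of $\bZ\bmod\Lambda$. The parallelogram law gives
\begin{equation}\label{eq:para}
\sqrt{f_v(\bw)f_v(\bw+\bl)}=e^{-\|\bl\|^2/(8v)}f_v(\bw+\bl/2).
\end{equation}
For $v=\sigma^2$, the exponential factor is $e^{-\pi\tau\|\bl\|^2}$.

The Fisher information of a smooth, positive, $\Lambda$-periodic function $P$ with $\int_\cV P=1$ is
\[
J(P)=\int_\cV\frac{\|\nabla P\|^2}{P}.
\]
The Gaussian series below converge absolutely and locally uniformly together with their derivatives, so they may be rearranged and differentiated term by term.

\section{New Analysis of the Distortion}

We first identify the optimal decoding rules and express $\Ds$ through $J(F)$. The main step is then to compare $F$ with a second density whose Fisher information can be computed exactly.

\subsection{Exact Calculation for the Optimal Rules}

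Define the conditional mean and variance
\[
m(\bw)=\sum_{\bl}\frac{f(\bw-\bl)}{F(\bw)}\,\bl,\qquad
\nu(\bw)=\sum_{\bl}\frac{f(\bw-\bl)}{F(\bw)}\,\|\bl-m(\bw)\|^2.
\]
Then $m$ is a decoding rule, and differentiating $F$ shows that
\begin{equation}\label{eq:score}
m(\bw)=\bw+\sigma^2\,\nabla F(\bw)/F(\bw).
\end{equation}
The next proposition is the periodic form of the classical relation between mean-square error and Fisher information \cite{guo05}; see also \cite[Sec.~16]{cho26} for planar lattices.

\begin{prop}[Optimal Rules]\label{prop:exact}
Every decoding rule satisfies
\begin{equation}\label{eq:pyth}
D_C(T)=\Ds+\frac1n\E\|T(\bZ)-m(\bZ)\|^2.
\end{equation}
The rule $m$ attains $\Ds$, and $Q_\Lambda\circ m$ attains $\Dh$. Moreover,
\begin{equation}\label{eq:fisher}
\Ds=\sigma^2-\frac{\sigma^4}{n}J(F),\qquad \Dh\le2\Ds.
\end{equation}
\end{prop}

\begin{proof}
Splitting $\R^n$ into translates of $\cV$, we get
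\[
\E\|T(\bZ)\|^2=\int_\cV\sum_{\bl}f(\bw-\bl)\|T(\bw)-\bl\|^2\,d\bw
=\int_\cV F\,\big(\nu+\|T-m\|^2\big).
\]
Hence $n\Ds=\int_\cV F\nu$. Since $T-m$ is periodic, (\ref{eq:pyth}) follows, and so does the optimality of the two rules. The squared distance from $m(\bw)$ to $\Lambda$ is at most the average $\nu(\bw)$, so $\Dh\le2\Ds$. Finally, apply (\ref{eq:pyth}) to $T(\bw)=\bw$ and use (\ref{eq:score}) to obtain $\sigma^2=\Ds+\sigma^4J(F)/n$.
\end{proof}

\subsection{An Upper Bound}

The difficulty in (\ref{eq:fisher}) is the lattice sum in the denominator of $J(F)$. No denominator appears when the density is a square, since $\|\nabla\psi^2\|^2/\psi^2=4\|\nabla\psi\|^2$. We therefore look for a mixture of translates of $F$ that is the square of a periodic Gaussian.

\begin{theorem}[Upper Bound for the Optimal Rules]\label{thm:main}
For every lattice $\Lambda\subset\R^n$ and every $\sigma>0$,
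\begin{equation}\label{eq:main}
\Ds\le L(\tau)=-\frac1{4\pi n}\frac{\Theta'(\tau)}{\Theta(\tau)},\qquad
\Dh\le2L(\tau)=-\frac1{2\pi n}\frac{\Theta'(\tau)}{\Theta(\tau)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi(\bw)=\sum_{\bk}\sqrt{f(\bw+\bk)}$. By (\ref{eq:para}),
\begin{equation}\label{eq:square}
\psi(\bw)^2=\sum_{\bl}\sum_{\bk}\sqrt{f(\bw+\bk)f(\bw+\bk+\bl)}
=\sum_{\bl}e^{-\pi\tau\|\bl\|^2}F(\bw+\bl/2).
\end{equation}
Thus $P=\psi^2/\Theta(\tau)$ is the mixture $\sum_{\bl}p_\tau(\bl)F(\cdot+\bl/2)$. The Cauchy-Schwarz inequality gives
\[
\frac{\|\nabla P(\bw)\|^2}{P(\bw)}\le\sum_{\bl}p_\tau(\bl)\frac{\|\nabla F(\bw+\bl/2)\|^2}{F(\bw+\bl/2)}.
\]
Translation does not change the integral of a periodic function over $\cV$. Therefore
\begin{equation}\label{eq:convex}
J(P)\le J(F).
\end{equation}

We now compute $J(P)=4\Theta(\tau)^{-1}\int_\cV\|\nabla\psi\|^2$. The gradient of $\sqrt{f(\bw)}$ is $-\bw\sqrt{f(\bw)}/(2\sigma^2)$. Expand $\|\nabla\psi\|^2$ as a double sum, and combine one of the sums with the integral over $\cV$. This gives
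\begin{align*}
4\sigma^4\int_\cV\|\nabla\psi\|^2
&=\sum_{\bl}\int_{\R^n}\langle\bw,\bw+\bl\rangle\sqrt{f(\bw)f(\bw+\bl)}\,d\bw\\
&=\sum_{\bl}e^{-\pi\tau\|\bl\|^2}\Big(n\sigma^2-\frac{\|\bl\|^2}{4}\Big),
\end{align*}
where we used (\ref{eq:para}) and $\langle\bw,\bw+\bl\rangle=\|\bw+\bl/2\|^2-\|\bl\|^2/4$. By (\ref{eq:Lmoment}), it follows that $\sigma^4J(P)=n\sigma^2-nL(\tau)$. Together with (\ref{eq:convex}) and (\ref{eq:fisher}), this proves both bounds.
\end{proof}

\begin{rem}
Identity (\ref{eq:square}) is a case of the classical addition formula for theta functions, which also underlies the inequalities of \cite{regev17}. Inequality (\ref{eq:convex}) is the usual convexity of Fisher information. The new step is to combine the two.
\end{rem}

\begin{rem}
The argument also works with the derivative in one fixed direction in place of the gradient. It then yields the matrix inequality $\E[m(\bZ)m(\bZ)^T]\preceq\frac14\sum_{\bl}p_\tau(\bl)\bl\bl^T$, which covers weighted squared error.
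\end{rem}

\subsection{Sharpness of the Bound}

\begin{theorem}[Optimality of the Constants and the Argument]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item For every lattice, $\Ds/L(\tau)\to1$ as $\sigma\to\infty$.
\item For every lattice and every $c>1$, $\Ds/L(c\tau)\to\infty$ as $\sigma\to0$.
\item The supremum of $\Dh/L(\tau)$ over all dimensions, lattices and $\sigma$ is $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By (\ref{eq:poisson}), $F\to1/V$ and $\nabla F\to\mathbf 0$ uniformly, exponentially fast in $\sigma^2$. So $\sigma^2J(F)\to0$, and (\ref{eq:fisher}) gives $\Ds/\sigma^2\to1$. The claim follows from $\Ds\le L(\tau)\le\sigma^2$.

2) Let $\bl$ be a shortest nonzero lattice vector, of length $d$. Every rule satisfies $\|T(\bw)\|^2+\|T(\bw-\bl)\|^2\ge d^2/2$. Hence
\[
2\E\|T(\bZ)\|^2\ge\frac{d^2}{2}\int_{\R^n}\min\{f(\bw),f(\bw-\bl)\}\,d\bw
=d^2\Pr(Z_1>d/2).
\]
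The right-hand side is $e^{-\pi\tau d^2(1+o(1))}$ as $\sigma\to0$, whereas $L(c\tau)=O(e^{-c\pi\tau d^2})$.

3) We use Siegel's mean value theorem \cite{siegel45}: for $n\ge2$, a Haar-random lattice of cell volume $V$ satisfies $\E\sum_{\bl\ne\mathbf 0}g(\bl)=V^{-1}\int g$ for nonnegative integrable $g$. Take $V=(2\pi e)^{n/2}$, and consider the relative entropy
\[
K(v)=\int_\cV F_v\log(VF_v)\ge0.
\]
For $\mathbf G\sim N(\mathbf 0,\mathbf I)$ we have $K(1)=\E\log(VF_1(\mathbf G))$. The average of $VF_1(\bw)$ over lattices is $Vf_1(\bw)+1$. By Jensen's inequality, the average of $K(1)$ is therefore at most
\[
\E\log\big(1+e^{(n-\|\mathbf G\|^2)/2}\big)\le\log2+\sqrt{n/2}.
\]
Fix a lattice for which $K(1)$ obeys this bound. The heat equation $\partial_vF_v=\frac12\Delta F_v$ and integration by parts give $K'(v)=-J(F_v)/2$. So some $\sigma^2\in[1,1+n^{-1/4}]$ satisfies
\[
J(F)\le2n^{1/4}K(1)=o(n),\qquad K(\sigma^2)\le K(1)=o(n).
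\]
In particular, $\Ds=1+o(1)$ by (\ref{eq:fisher}).

Let $T=Q_\Lambda\circ m$ and $\mathbf U=\bZ-T(\bZ)$. The density of $\mathbf U$ is $F$ restricted to the fundamental cell $T^{-1}(\mathbf 0)$, so its differential entropy is $\log V-K(\sigma^2)$. Gaussians maximize entropy for a given second moment, whence $\E\|\mathbf U\|^2\ge ne^{-2K(\sigma^2)/n}$. By (\ref{eq:score}) and the triangle inequality in $L^2$,
\[
\big(\E\|T(\bZ)-m(\bZ)\|^2\big)^{1/2}\ge\big(\E\|\mathbf U\|^2\big)^{1/2}-\sigma^2J(F)^{1/2}\ge(1-o(1))\sqrt n.
\]
Now (\ref{eq:pyth}) gives $\Dh\ge2-o(1)$, while $L(\tau)\le\sigma^2=1+o(1)$. Theorem~\ref{thm:main} supplies the opposite inequality.
\end{proof}

\subsection{A Lower Bound}

Regev and Stephens-Davidowitz \cite{regev17} proved that the covariance of a discrete Gaussian on a coset of $\Lambda$ is at least that of the centered discrete Gaussian on $\Lambda$ with the same parameter. In our notation this gives $\nu\ge4nL(4\tau)$, and hence $\Ds\ge4L(4\tau)$. At the cost of a constant factor, the argument $4\tau$ can be brought arbitrarily close to $2\tau$.

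\begin{theorem}[Lower Bound]\label{thm:lower}
For every lattice, every $\sigma>0$ and every $\delta>0$,
\[
\Ds\ge\frac{2\delta}{1+\delta}L\big((2+\delta)\tau\big).
\]
In particular, $L(3\tau)\le\Ds\le L(\tau)$.
\end{theorem}

\begin{proof}
Put $H=\E\log(F(\bZ)/f(\bZ))$. As in \cite{garban20}, let $\bZ$ and $\bZ'$ be conditionally independent and identically distributed given $\bZ\bmod\Lambda$. Then $\E\|\bZ'-\bZ\|^2=2\int_\cV F\nu=2n\Ds$. The pair $(\bZ,\bZ'-\bZ)$ has the density
\[
r(\bw,\bl)=\frac{f(\bw)f(\bw+\bl)}{F(\bw)}=\frac{e^{-2\pi\tau\|\bl\|^2}f(\bw+\bl/2)^2}{F(\bw)}
\]
on $\R^n\times\Lambda$. We compare it with the densities $q_t(\bw,\bl)=p_t(\bl)f(\bw+\bl/2)$, using relative entropy in both directions. First,
\[
0\le D(q_{2\tau}\|r)=-\log\Theta(2\tau)+\sum_{\bl}p_{2\tau}(\bl)\,\E\log\frac{F(\bZ-\bl/2)}{f(\bZ)}
\le H-\log\Theta(2\tau).
\]
The last step is Gibbs' inequality $\int_\cV F\log F(\cdot-\bl/2)\le\int_\cV F\log F$. Second, by (\ref{eq:para}),
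\begin{align}
0\le D(r\|q_t)&=\log\Theta(t)+\pi(t-\tau)\E\|\bZ'-\bZ\|^2+\E\log\frac{\sqrt{f(\bZ)f(\bZ')}}{F(\bZ)}\nonumber\\
&=\log\Theta(t)+2\pi n(t-\tau)\Ds-H.\label{eq:entropy}
\end{align}
Adding the two inequalities, we obtain for $t>2\tau$
\[
2\pi n(t-\tau)\Ds\ge\log\frac{\Theta(2\tau)}{\Theta(t)}=4\pi n\int_{2\tau}^tL\ge4\pi n(t-2\tau)L(t).
\]
Take $t=(2+\delta)\tau$. The last statement combines the case $\delta=1$ with Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
The case $t=\tau$ of (\ref{eq:entropy}) is $H\le\log\Theta(\tau)$, the lattice form of the known Bhattacharyya entropy bound \cite{kolchinsky17}. The derivatives of its two sides with respect to $\sigma^2$ are $n\Ds/(2\sigma^4)$, as in \cite{guo05}, and $nL(\tau)/(2\sigma^4)$. So the known bound says that $\log\Theta(\tau)-H$ is nonnegative, while Theorem~\ref{thm:main} says that it is nondecreasing in the noise variance.
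\end{rem}

The two-sided estimate gives a design criterion: among coarse lattices of equal volume, one should seek a small value of $-\Theta'/\Theta$. By contrast, a large value of $-\Theta'$, the quantity used in \cite{ling11}, need not indicate a large distortion.

\subsection{Unimodular Lattices}

If $\Lambda=\Lambda^*$, then (\ref{eq:dual}) gives $L(1)=1/(16\pi)$. At $\sigma^2=1/(8\pi)$, every unimodular lattice of every dimension thus satisfies $\Ds\le\sigma^2/2$. The right-hand side of (\ref{eq:old}) at this noise level is $\Theta(1)\sigma^2$, which is about $4000\sigma^2$ for $\mathbb Z^{100}$.

\begin{exap}
Let $E_2,E_4,E_6$ be the Eisenstein series at $q=e^{-2\pi t}$. The Gosset and Leech lattices have theta series $E_4$ and $(7E_4^3+5E_6^2)/12$. Following \cite{ling11}, we differentiate them with Ramanujan's identities
\[
q\frac{dE_4}{dq}=\frac{E_2E_4-E_6}{3},\qquad q\frac{dE_6}{dq}=\frac{E_2E_6-E_4^2}{2}.
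\]
Table~\ref{tab:L} lists the results, with $\vartheta(t)=\sum_{i\in\mathbb Z}e^{-\pi ti^2}$. Its last column is the ratio of the bound (\ref{eq:old}) to $L(\tau)$ at $\tau=1$.
\end{exap}

\begin{table}[ht]
\centering
\caption{The function $L$ for some unimodular lattices.}\label{tab:L}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Lattice & $L(t)$ & $2\Theta(1)$\\ \hline
$\mathbb Z^n$ & $-\vartheta'/(4\pi\vartheta)$ & $2\,(1.0864\ldots)^n$\\ \hline
Gosset & $\frac1{48}\big(E_2-E_6/E_4\big)$ & $\approx2.91$\\ \hline
Leech & $\frac1{48}\big(E_2-12E_4^2E_6/(7E_4^3+5E_6^2)\big)$ & $\approx3.60$\\ \hline
\end{tabular}
\end{table}

\section{Nearest-Neighbor Decoding}

The optimal rules require a sum over the coarse lattice, and we make no claim about their complexity. In this section we return to the rule $Q_\Lambda$ and examine how much of Theorem~\ref{thm:main} remains true for it.

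\subsection{Improved Bounds for the Same Decoder}

To include the quantization error later, we allow non-Gaussian noise. A random vector $\bW$ is \emph{$v$-subgaussian} if $\E e^{\langle\bu,\bW\rangle}\le e^{v\|\bu\|^2/2}$ for all $\bu\in\R^n$.

\begin{theorem}[Upper Bounds for Nearest-Neighbor Decoding]\label{thm:nn}
Let $\Lambda$ be any lattice, let $\bW$ be $v$-subgaussian with $v>0$, and put $t=1/(8\pi v)$. Set $\kappa=1/2$ if $\bW\sim N(\mathbf 0,v\mathbf I)$, and $\kappa=1$ otherwise. Then
\begin{equation}\label{eq:nn1}
\frac1n\E\|Q_\Lambda(\bW)\|^2\le-\frac{\kappa}{\pi n}\frac{\Theta'(t)}{\Theta(4t)}.
\end{equation}
Moreover, for $0<\delta<1$,
\begin{equation}\label{eq:nn2}
\frac1n\E\|Q_\Lambda(\bW)\|^2
\le\frac1{\pi\delta tn}\log\Big(1+\kappa\,\frac{\Theta((1-\delta)t)-\Theta(t)}{\Theta(4t)}\Big)
\le\frac{16}{\delta}L\big((1-\delta)t\big).
\end{equation}
In particular, these bounds hold for $D_C$ with $t=\tau$ and $\kappa=1/2$.
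\end{theorem}

\begin{proof}
Let $\phi:[0,\infty)\to[0,\infty)$ be convex with $\phi(0)=0$, and put $h(\bl)=\phi(\|\bl\|^2)$ and $B=\Theta(4t)$. We claim that
\begin{equation}\label{eq:claim}
\E h(Q_\Lambda(\bW))\le\frac{\kappa}{B}\sum_{\bl}h(\bl)e^{-\pi t\|\bl\|^2}.
\end{equation}
All terms in the sums below are nonnegative, so they may be reordered freely.

Since $\phi$ is convex and superadditive,
\[
h(\bk+\bl)+h(\bk-\bl)\ge2\phi(\|\bk\|^2+\|\bl\|^2)\ge2h(\bk)+2h(\bl).
\]
The weights $\beta(\bl)=e^{-4\pi t\|\bl\|^2}$ are even and sum to $B$. Hence
\begin{equation}\label{eq:sym}
\sum_{\bl}\beta(\bl)h(\bk\pm\bl)\ge Bh(\bk)+\sum_{\bl}\beta(\bl)h(\bl).
\end{equation}
Next, define
\[
\alpha_\bw(\bl)=\sqrt{\frac{f_v(\bw-\bl)}{f_v(\bw)}}=\exp\Big(\frac{2\langle\bw,\bl\rangle-\|\bl\|^2}{4v}\Big).
\]
For $\bw\in\cV$ we have $\alpha_\bw\le1$. As $\alpha_\bw(\bl)\alpha_\bw(-\bl)=\beta(\bl)$, this implies
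\begin{equation}\label{eq:alpha}
\beta(\bl)\le\alpha_\bw(\bl)\le1\qquad(\bw\in\cV,\ \bl\in\Lambda).
\end{equation}

\emph{Subgaussian case.} Write $\bW=\bk+\bw$ with $\bk=Q_\Lambda(\bW)$. Since $\|\bw\|\le\|\bW\|$, we have $\alpha_\bW(\bk+\bl)\ge\alpha_\bw(\bl)\ge\beta(\bl)$. By (\ref{eq:sym}),
\[
\sum_{\bl}h(\bl)\alpha_\bW(\bl)\ge\sum_{\bl}h(\bk+\bl)\beta(\bl)\ge Bh(Q_\Lambda(\bW)).
\]
Taking expectations and using $\E\alpha_\bW(\bl)\le e^{-\|\bl\|^2/(8v)}$ proves (\ref{eq:claim}) with $\kappa=1$.

\emph{Gaussian case.} Integrate (\ref{eq:para}) over $\R^n$ and split the integral into translates of $\cV$. This gives
\[
\sum_{\bl}h(\bl)e^{-\pi t\|\bl\|^2}=\int_\cV f_v(\bw)S(\bw)\,d\bw,\qquad
S(\bw)=\sum_{\bk,\bl}h(\bk-\bl)\alpha_\bw(\bk)\alpha_\bw(\bl).
\]
By (\ref{eq:alpha}), $\alpha_\bw=\beta+\gamma$ with $\gamma\ge0$. Discard the terms $\gamma(\bk)\gamma(\bl)$, and then use (\ref{eq:sym}) and (\ref{eq:alpha}):
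\begin{align*}
S(\bw)&\ge\sum_{\bk}\big(\beta(\bk)+2\gamma(\bk)\big)\sum_{\bl}\beta(\bl)h(\bk-\bl)\\
&\ge B\sum_{\bk}\big(\beta(\bk)+2\gamma(\bk)\big)h(\bk)+B\sum_{\bl}\beta(\bl)h(\bl)\\
&=2B\sum_{\bk}\alpha_\bw(\bk)h(\bk)\ \ge\ 2B\sum_{\bk}\alpha_\bw(\bk)^2h(\bk).
\end{align*}
Because $f_v(\bw)\alpha_\bw(\bk)^2=f_v(\bw-\bk)$, the last expression integrates against $f_v$ over $\cV$ to $2B\,\E h(Q_\Lambda(\bW))$. This proves (\ref{eq:claim}) with $\kappa=1/2$.

The choice $\phi(x)=x$ gives (\ref{eq:nn1}). The choice $\phi(x)=e^{\pi\delta tx}-1$ and Jensen's inequality give the first bound in (\ref{eq:nn2}). Finally, $\Theta(t)\ge\Theta(4t)$ and $\kappa\le1$, so the logarithm in (\ref{eq:nn2}) is at most
\[
\log\frac{\Theta((1-\delta)t)}{\Theta(4t)}=4\pi n\int_{(1-\delta)t}^{4t}L\le16\pi nt\,L\big((1-\delta)t\big).\qedhere
\]
\end{proof}

\begin{rem}
These bounds can be combined with Poltyrev's truncation \cite{poltyrev94}. For $v\le\sigma^2$ and $\rho>0$, we have $f\le Af_v$ on the ball of radius $\rho$, where $A=(v/\sigma^2)^{n/2}e^{\rho^2(1/v-1/\sigma^2)/2}$. Since $\|Q_\Lambda(\bw)\|\le2\|\bw\|$, (\ref{eq:nn1}) gives
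\[
D_C\le-\frac{A}{2\pi n}\frac{\Theta'(t)}{\Theta(4t)}+\frac4n\E\big[\|\bZ\|^2\,\mathbf 1\{\|\bZ\|>\rho\}\big],\qquad t=\frac1{8\pi v}.
\]
For $v=\sigma^2/2$ and $\rho^2=(1+\eta)n\sigma^2$ with $\eta>0$, the average of the first term over Haar-random lattices is at most $\sigma^2(2\pi e^{1+\eta}\sigma^2)^{n/2}/V$. This recovers the known threshold $V^{2/n}>2\pi e\sigma^2$ for random lattices.
\end{rem}

\subsection{Removing the High-Resolution Assumption}

Let $\sigma_F^2$ be the least $v$ for which the quantization error $\bE$ is $v$-subgaussian. Since $\bE$ is symmetric and $\cosh x\le e^{x^2/2}$, the number $\sigma_F$ is at most the covering radius of $\Lambda_F$. For $\Lambda_F=b\mathbb Z^n$ one has $\sigma_F^2=b^2/12=D_S$.

\begin{cor}[Distortion at Any Rate]
For every pair of nested lattices, the distortion $D$ of the dithered scheme with $T=Q_\Lambda$ satisfies
\[
D\le D_S+\min\Big\{-\frac1{\pi n}\frac{\Theta'(t)}{\Theta(4t)},\ \inf_{0<\delta<1}\frac{16}{\delta}L\big((1-\delta)t\big)\Big\},\qquad
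t=\frac1{8\pi(\sigma^2+\sigma_F^2)}.
\]
\end{cor}

\begin{proof}
Add the inequality $\|\bw-Q_\Lambda(\bw)\|^2\le\|\bw-Q_\Lambda(\bw')\|^2$ to the one with $\bw$ and $\bw'$ exchanged. This gives $\langle Q_\Lambda(\bw)-Q_\Lambda(\bw'),\bw-\bw'\rangle\ge0$. With $\bW=-\bZ-\bE$, it follows that
\[
\E\langle\bE,Q_\Lambda(\bW)\rangle\le\E\langle\bE,Q_\Lambda(-\bZ)\rangle=0.
\]
So (\ref{eq:error}) yields $D\le D_S+\frac1n\E\|Q_\Lambda(\bW)\|^2$. By independence, $\bW$ is $(\sigma^2+\sigma_F^2)$-subgaussian, and Theorem~\ref{thm:nn} applies.
\end{proof}

\subsection{Lattices for Which the Nearest Neighbor Is Far from Optimal}

The nearest lattice point is the most likely one, but it can lie far from the conditional mean. The following construction exploits this to show that (\ref{eq:nn2}) has no analogue at $\delta=0$.

\begin{theorem}[Necessity of Changing the Decoder]\label{thm:counter}
For $\sigma=1$, there is a sequence of lattices of growing dimension for which $D_C/L(\tau)\to\infty$. Along this sequence, $D_C/\Dh\to\infty$ as well.
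\end{theorem}

\begin{proof}
For a large integer $a$, put $b=(\log a)^{-1/2}$, $N=\lfloor e^{a^2/8}/a^2\rfloor$ and $n=a+N$. Let $\mathbf g=(b/2,\dots,b/2)\in\R^a$, and define
\[
\Lambda=\big\{(\bu,a\bi):\ \bi\in\mathbb Z^N,\ \bu\in b\mathbb Z^a+(i_1+\dots+i_N)\mathbf g\big\}.
\]
All limits below are taken as $a\to\infty$.

We first show that $nL(\tau)=O(a)$. Draw $(\bu,a\bi)$ from $p_\tau$, whose weights are proportional to $e^{-\|\bl\|^2/8}$. Given $\bi$, each coordinate of $\bu$ has weights $e^{-x^2/8}$ on $b\mathbb Z$ or on $b\mathbb Z+b/2$. Its second moment is a ratio of Riemann sums with mesh $b\to0$, and tends to $4$. Hence $\E\|\bu\|^2\le5a$ for large $a$. By (\ref{eq:poisson}), the Gaussian mass of a coset of $b\mathbb Z^a$ is at most that of $b\mathbb Z^a$, which in turn is at most $\Theta(\tau)$. So each value of $\bi$ has probability at most $e^{-a^2\|\bi\|^2/8}$, and
\[
\E\|a\bi\|^2\le N\Big(\sum_{i\in\mathbb Z}a^2i^2e^{-a^2i^2/8}\Big)\Big(\sum_{i\in\mathbb Z}e^{-a^2i^2/8}\Big)^{N-1}
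\le3Na^2e^{-a^2/8}\exp\big(3Ne^{-a^2/8}\big)=O(1).
\]
The claim now follows from (\ref{eq:Lmoment}).

Next we bound $D_C$ from below. Split $\bZ=(\bZ^{(1)},\bZ^{(2)})\in\R^a\times\R^N$, and let $U_j\in[-b/2,b/2)$ be $Z^{(1)}_j$ reduced modulo $b$. Define
\[
\xi=\operatorname{dist}(\bZ^{(1)},b\mathbb Z^a)^2-\operatorname{dist}(\bZ^{(1)},b\mathbb Z^a+\mathbf g)^2
=b\sum_{j=1}^a\big(|U_j|-b/4\big).
\]
By (\ref{eq:poisson}), each $U_j$ has density $b^{-1}(1+O(a^{-2\pi^2}))$. The law of $(U_1,\dots,U_a)$ is thus within $o(1)$ of the uniform law in total variation. By the central limit theorem, $\xi/(b^2\sqrt{a/48})$ converges in distribution to $N(0,1)$. Since $\log a=o(b^2\sqrt a)$, we get
\[
\Pr(\xi\ge16\log a)\to1/2.
\]

Put $x=a/2-(8\log a)/a$, so that $x^2/2=a^2/8-4\log a+o(1)$. The Gaussian tail estimate gives $\Pr(Z^{(2)}_j>x)\ge ca^3e^{-a^2/8}$ for an absolute constant $c>0$. Multiplied by $N$, this tends to infinity. So with probability tending to $1$, some $j$ satisfies $Z^{(2)}_j>x$.

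Suppose that both events occur. Compare the closest lattice point whose $\bi$ is the $j$th unit vector with the closest one having $\bi=\mathbf 0$. The squared distance from $\bZ$ to the first, minus that to the second, is
\[
a^2-2aZ^{(2)}_j-\xi<0.
\]
Hence $Q_\Lambda(\bZ)$ has $\bi\ne\mathbf 0$, and its norm is at least $a$. It follows that $nD_C\ge(1/2-o(1))a^2$, and so $D_C/L(\tau)\to\infty$. The last statement follows from $\Dh\le2L(\tau)$.
\end{proof}

\section{Conclusions}

For Gaussian correlation noise, the channel-coding component of nested-lattice Wyner-Ziv coding is governed by the logarithmic derivative of the theta series. With conditional-mean decoding it lies between $L(3\tau)$ and $L(\tau)$ for every coarse lattice, and the best hard decision loses at most a factor of two. The nearest-neighbor decoder obeys a bound strictly smaller than (\ref{eq:old}), but it can be worse than the best hard decision by an unbounded factor.

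Three questions remain. First, does $\Ds\ge2L(2\tau)$ always hold? Second, what is the smallest $c$ for which $\Theta(4\tau)$ can be replaced by $\Theta(c\tau)$ in the Gaussian case of (\ref{eq:nn1})? Theorems~\ref{thm:nn} and~\ref{thm:counter} show that $c=4$ is valid and $c=1$ is not. Third, which lattices of a given dimension and volume minimize $L(\tau)$?

\end{document}
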